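# On Source Coding with Polynomial Decoders: An Inverse Ackermann Law for Almost Every Bernoulli Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source code whose decoder is linear over $\mathbb F_2$ cannot compress a Bernoulli source, as shown by Makhdoumi, Huang, Médard and Polyanskiy. We ask how much of this converse remains when the decoder is a polynomial map of degree $d$ and the encoder is arbitrary. For almost every $p$, including every non-dyadic rational, we show that the least degree that compresses a Bern$(p)$ source to within $\eta$ of its entropy is $\alpha(1/\eta)+O_p(1)$, where $\alpha$ is the inverse Ackermann function. The upper bound holds for every $p$, and it can be met with a number of queries independent of the block length. For $p=1/3$ the redundancy is positive at every degree, yet at degree $7$ it is below the reciprocal of a tower of $65536$ twos. The same law holds under Hamming distortion, with the condition on $p$ imposed instead on the optimal reproduction distribution. The results rest on Ackermann-type upper and lower bounds for the gaps between relative weights of binary Reed–Muller codes of fixed order and unbounded length.

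## I. Introduction

### A. Motivation

Compressed data is often written once and read many times, so it is natural to ask how simple the decoder can be. Makhdoumi, Huang, Médard and Polyanskiy [1] examined two kinds of simplicity. One is locality, the number of stored bits read to recover a source bit. The other is linearity. They showed that a decoder linear over $\mathbb F_2$ forces rate one, whatever the encoder and the number of queries [1, Theorem 2].

Algebraic degree connects the two notions. A linear decoder has degree one, and a decoder that makes $t$ queries has degree at most $t$. One would therefore like to extend the linear converse to degree $d$.

Rounding the source parameter to $d$ binary digits leads to a decoder of degree $d$ with redundancy $O_p(4^{-d})$. This suggests a converse that is exponentially small in $d$. We show that no such converse exists, nor any whose reciprocal is primitive recursive in $d$. We then prove the converse that does hold.

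### B. Contributions

Throughout, $0<p\le 1/2$, logarithms are binary, and $h$ is the binary entropy. Write $\phi^{(j)}$ for the $j$-fold iterate of $\phi$, and define
$$A_1(j)=2j,\qquad A_{m+1}(j)=A_m^{(j)}(1),\qquad A(m)=A_m(3).$$
Thus $A_2(j)=2^j$, and $A_3(j)$ is a tower of $j$ twos. The Ackermann function $A$ takes the values $6,8,16,65536$, followed by a tower of $65536$ twos. Its inverse is $\alpha(x)=\min\{m:A(m)\ge x\}$.

For an integer $\kappa\ge3$, call $p$ *$\kappa$-separated* if
$$|p-a2^{-c}|\ge 2^{-\kappa c}\quad\text{for all integers } a \text{ and } c\ge1. \tag{1}$$
Every non-dyadic rational is $\kappa$-separated for some $\kappa$. So is every irrational algebraic number, by Liouville's inequality, and almost every real number, by the Borel–Cantelli lemma.

Let $\rho_d(p)$ be the least excess of the rate over $h(p)$ with decoders of degree $d$. Our results are as follows.

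*Achievability.* For every $p$ and every $m\ge3$, degree $d=m+\lfloor\log(1/p)\rfloor+1$ gives $\rho_d(p)\le2^{-A(m)}$.

*Converse.* If $p$ is $\kappa$-separated and $d\ge\kappa$, then $\rho_d(p)\ge1/A(d+4)$. In particular,
$$\frac1{A(d+4)}\le\rho_d(1/3)\le2^{-A(d-2)}\qquad(d\ge5).$$
Some condition on $p$ is needed, because a dyadic $p$ has zero redundancy at a finite degree.

*Queries and distortion.* For $d\ge2$, every rate above $h(p)+\rho_d(p)$ is achievable with degree $d$ and a constant number of queries. The achievability and converse bounds also extend to Hamming distortion $0<\Delta<p$. There $(p-\Delta)/(1-2\Delta)$ takes the role of $p$, and the converse loses a factor depending only on $\Delta$.

The main new ingredient is a construction of polynomials whose relative weight approximates a prescribed number. Each additional degree raises the precision by one level of the Ackermann hierarchy.

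### C. Related Work

Mazumdar, Chandar and Wornell [2] continued the study of locality begun in [1]. They obtained constant locality above the entropy and, for a wide class of sources, lower bounds logarithmic in $1/\eta$ on the number of queries at redundancy $\eta$. Our results show that the degree can be far smaller than the locality. For linear *encoders*, Wu [3] recently determined the rate-distortion function of a Bernoulli source.

Applying a fixed nonlinear map to the symbols of a random affine code is Gallager's method for shaping a codebook [4, Sec. 6.2]. See [5] for a related construction in lossy compression. We use this method unchanged, with a new choice of map.

The closest work concerns the weights of polynomials. Lovett [6] proved that the relative weights of binary polynomials of fixed degree stay away from each non-dyadic number. This rests on the theorem that biased polynomials have bounded rank, due to Green and Tao [7] in large characteristic and to Kaufman and Lovett [8] in general. The regularity arguments involved give Ackermann-type bounds. Our construction shows that such bounds are unavoidable for this problem. We know of no earlier construction with this behavior. To match it up to an additive constant in the degree, we include a proof of the Kaufman–Lovett theorem over $\mathbb F_2$ with explicit bounds. Like theirs, it starts from a lemma of Bogdanov and Viola [9].

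Khodabandeh and Shinkar [10] showed that maps of bounded degree cannot sample Bern$(1/3)^n$, and Zhong [11] proved that the overlap is exponentially small. An exponential bound already implies $\rho_d(1/3)>0$ for each $d$. Our Lemma 4 is a source-coding counterpart of that result. We claim neither the positivity nor the idea of passing from one coordinate to many. Our contribution is the dependence on $d$.

Section II treats almost lossless coding, Section III treats lossy coding, and Section IV concludes.

## II. Source Coding with a Polynomial Decoder

Let $X^n$ be i.i.d. Bern$(p)$. All polynomials are over $\mathbb F_2$ and are identified with the functions they compute.

**Definition 1.** An $(n,k,d,\epsilon)$-code consists of an arbitrary encoder $f:\mathbb F_2^n\to\mathbb F_2^k$ and a decoder $g:\mathbb F_2^k\to\mathbb F_2^n$ whose coordinates $g_i$ have degree at most $d$, such that $\mathbb P[g(f(X^n))\ne X^n]\le\epsilon$. Let $k^*(n,\epsilon,d)$ be the least $k$ for which such a code exists. Define
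$$R_d^*(p)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{k^*(n,\epsilon,d)}n,\qquad \rho_d(p)=R_d^*(p)-h(p),$$
and $d^*(p,\eta)=\min\{d\ge1:\rho_d(p)\le\eta\}$.

For a polynomial $F$ with uniform input $U$, put
$$\operatorname{wt}(F)=\mathbb P[F(U)=1],\qquad \operatorname{bias}(F)=\mathbb E(-1)^{F(U)}=1-2\operatorname{wt}(F).$$
Let $W_d$ and $B_d$ be the sets of weights and biases of polynomials of degree at most $d$, in any finite number of variables. Let
$$\delta_d(p)=\inf_{w\in W_d}|p-w|.$$

**Note 1.** We use the following facts, which follow by induction from the definition. For $m,j\ge1$, the value $A_m(j)$ is at least $2j$, is strictly increasing in $j$, and is nondecreasing in $m$. Also $A_m(2)=4$, so
$$A(m+1)=A_m(4). \tag{2}$$
In particular $A(m)\ge m$, and $A(m+1)\ge2A(m)$ for $m\ge2$.

### A. Achievability

The first lemma adds any number of biases at the cost of a single degree. The price is that the sum is scaled down.

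**Lemma 1.** *If $d\ge2$, $j\ge1$ and $b_0,\dots,b_j\in B_d$, then $2^{-j}(b_0+\dots+b_j)\in B_{d+1}$.*

*Proof:* Let $F_i$ have degree at most $d$ and bias $b_i$. Take new variables $s_1,\dots,s_j$ and $z_{il}$ for $1\le i<l\le j$. Put $s_0=1+s_1+\dots+s_j$ and
$$F=\sum_{i=0}^js_iF_i+\sum_{1\le i<l\le j}z_{il}s_is_l .$$
The degree of $F$ is at most $\max(d+1,3)=d+1$.

Fix $s_1,\dots,s_j$. If two of them equal one, the average of $(-1)^F$ over the variables $z_{il}$ is zero. There are $j+1$ other assignments, each of probability $2^{-j}$. In each, exactly one of $s_0,\dots,s_j$ equals one, so these assignments reduce $F$ to $F_0,\dots,F_j$ respectively. $\square$

The scaling does no harm when the target is itself small. A target of size $2^{-j}$ allows $j+1$ summands, and each summand can correct the error left by the preceding ones.

**Lemma 2.** *Let $m,j\ge1$. Every real $x$ with $|x|\le2^{-j}$ is within $2^{-A_m(j)}$ of an element of $B_{m+2}$.*

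*Proof:* Put $A_0(j)=j+1$. The statement then holds for $m=0$. Indeed, $u_1v_1+\dots+u_jv_j$ has bias $2^{-j}$, so $B_2$ contains $0$ and $\pm2^{-j}$.

Assume the statement for some $m\ge0$ and all $j\ge1$, and let $|x|\le2^{-j}$. Choose $b_0\in\{0,\pm1\}$ with $|2^jx-b_0|\le2^{-1}$. Apply the hypothesis to the successive remainders. This gives $b_1,\dots,b_j\in B_{m+2}$ such that
$$|2^jx-b_0-\dots-b_i|\le2^{-A_m^{(i)}(1)}\qquad(0\le i\le j).$$
By Lemma 1, $x$ is within $2^{-j-A_m^{(j)}(1)}$ of an element of $B_{m+3}$. Finally, $j+A_m^{(j)}(1)\ge A_{m+1}(j)$. For $m=0$ the left side is $2j+1$, and for $m\ge1$ the inequality follows from the definition. $\square$

**Theorem 1.** *Let $m\ge3$ and $L=\lfloor\log(1/p)\rfloor$. There is a polynomial $F$ of degree at most $m+L+1$ with*
$$|\operatorname{wt}(F)-p|\le p\,2^{-A(m)}.$$

*Proof:* Put $p'=2^{L-1}p\in(1/4,1/2]$ and $x=2(1-2p')\in[0,1)$. Every multiple of $1/8$ in $[-1,1]$ is the bias of a function of four variables. Hence some $b_0\in B_4\subseteq B_{m+1}$ satisfies $|x-b_0|\le2^{-4}$. By Lemma 2 and (2), some $b_1\in B_{m+1}$ satisfies
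$$|x-b_0-b_1|\le2^{-A_{m-1}(4)}=2^{-A(m)}.$$
Lemma 1 gives a polynomial of degree at most $m+2$ and bias $(b_0+b_1)/2$. Its weight is within $2^{-A(m)}/4\le p'2^{-A(m)}$ of $p'$. Multiplying it by $L-1$ new variables divides its weight by $2^{L-1}$ and gives $F$. $\square$

Next, we turn a polynomial into a decoder by Gallager's method. Let $F$ have $a$ variables, degree at most $d$, and weight $w\in(0,1)$. Choose independent uniform matrices $G_i\in\mathbb F_2^{a\times k}$ and vectors $c_i\in\mathbb F_2^a$, and set
$$g_i(y)=F(G_iy+c_i),\qquad 1\le i\le n.$$
This decoder has degree at most $d$. Its $2^k$ codewords are pairwise independent, each with law $P_w^n=\mathrm{Bern}(w)^n$. For a nonempty set $T\subseteq\mathbb F_2^n$, the number of $y$ with $g(y)\in T$ has mean $2^kP_w^n(T)$ and variance at most this mean. Chebyshev's inequality gives
$$\mathbb P[\text{no codeword lies in }T]\le\frac1{2^kP_w^n(T)}. \tag{3}$$

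**Theorem 2.** *For every $w\in W_d\cap(0,1)$ we have $\rho_d(p)\le D(p\|w)$. Consequently, for $m\ge3$ and $d=m+\lfloor\log(1/p)\rfloor+1$,*
$$\rho_d(p)\le2^{-A(m)}.$$

*Proof:* By the law of large numbers, $-\frac1n\log P_w^n(X^n)$ tends in probability to $h(p)+D(p\|w)$. At any larger rate, (3) with $T=\{X^n\}$ shows that $X^n$ is a codeword with probability tending to one. Fix a decoder that does at least as well as the average, and let the encoder output a preimage whenever there is one. This proves the first claim.

Now take $w$ from Theorem 1 and put $\zeta=2^{-A(m)}\le2^{-16}$. Then $w\ge p/2$ and $1-w\ge1/4$, so
$$D(p\|w)\le\frac{(p-w)^2\log e}{w(1-w)}\le8p\zeta^2\log e\le\zeta. \tag{4}$$
This proves the second claim. $\square$

### B. Gaps Between Weights

We now show that Theorem 1 is optimal for separated $p$, up to a bounded shift in the degree.

Suppose a random vector $V\in\mathbb F_2^s$ has total variation distance $\tau$ from uniform. Cauchy–Schwarz and Parseval's identity give
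$$4\tau^2\le\sum_{\emptyset\ne I\subseteq[s]}\Big(\mathbb E(-1)^{\sum_{i\in I}V_i}\Big)^2. \tag{5}$$

Let $x$ and $y$ be disjoint tuples of variables, where $x$ may be empty. A *system* consists of a list $u$ of polynomials in $x$ and a list $v$ of polynomials in $(x,y)$. It *determines* any function of the form $\Psi(u(x),v(x,y))$. It is *$c$-regular* if it has at most $c$ entries in total and every sum $P$ of a nonempty sublist of $v$ satisfies
$$\mathbb E_x\big(\mathbb E_y(-1)^{P(x,y)}\big)^2\le2^{-2c^2}. \tag{6}$$
For fixed $x$ and uniform $y$, let $\tau(x)$ be the total variation distance of $v(x,y)$ from uniform. By (5), a $c$-regular system satisfies
$$4\,\mathbb E_x\tau(x)^2\le2^{c-2c^2}. \tag{7}$$

**Lemma 3.** *Let $e\ge1$ and $c\ge e+2$ be integers.*

*(a) A polynomial $F$ of degree at most $e$ with $|\operatorname{bias}(F)|\ge2^{-2c^2}$ is a function of at most $A_e^{(5)}(c)$ polynomials of degree at most $e-1$.*

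*(b) Any list of at most $c$ polynomials in $(x,y)$ of degree at most $e$ is determined by a $c'$-regular system of degree at most $e$, for some integer $c'$ with $c\le c'\le A_{e+1}^{(2)}(c)$.*

*Proof:* For $e=1$, part (a) holds because an affine function with nonzero bias is constant. The following two implications complete the induction.

*Part (a) for degrees $1,\dots,e$ implies part (b) for degree $e$.* Start with $u$ empty and $v$ equal to the given list. Each entry of $v$ carries a label in $\{1,\dots,e\}$ that bounds its degree. Initially all labels are $e$. We also keep a counter, initially $c$, that bounds the number of entries.

Suppose the counter is $b$ and the system is not $b$-regular. Take a sum $P$ violating (6) with $b$ in place of $c$, and let $v_i$ be a summand of largest label $l$. The polynomial $P(x,y)+P(x,y')$ has degree at most $l$. Its bias is the left side of (6), so it exceeds $2^{-2b^2}$. By (a), this polynomial equals $\Gamma(w(x,y,y'))$, where $w$ is a list of at most $A_l^{(5)}(b)$ polynomials of degree at most $l-1$. If $l=1$, we take $w$ empty. Setting $y'=0$ gives
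$$P(x,y)=P(x,0)+\Gamma(w(x,y,0)).$$

Delete $v_i$, append $P(x,0)$ to $u$, and append the entries of $w(x,y,0)$ to $v$ with label $l-1$. The new system determines $P$ and the other summands, so it determines $v_i$. Call this a step of type $l$. For $l=1$, leave the counter unchanged. For $l\ge2$, replace it by $A_l^{(6)}(b)$, which is at least $b+A_l^{(5)}(b)$.

We claim that any run of consecutive steps of types at most $l$, started with counter $b$, is finite and ends with counter at most $A_{l+1}^{(2)}(b)$. Such a run has at most $b$ steps of type $l$, because each removes an entry of label $l$ and no step of the run creates one. This proves the claim for $l=1$.

For $l\ge2$, the steps of type $l$ separate at most $b+1$ runs of lower type. By induction on $l$, each of these is finite and raises the counter by at most two applications of $A_l$. The final counter is therefore at most
$$A_l^{(8b+2)}(b)\le A_l^{(9b+2)}(1)=A_{l+1}(9b+2)\le A_{l+1}^{(2)}(b).$$
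Here we used $b\le A_l^{(b)}(1)$, and $9b+2\le A_3(b)$ for $b\ge4$. The claim with $l=e$ shows that the process stops and proves (b).

*Part (b) for degree $e-1$ implies part (a) for degree $e\ge2$.* Let $\beta=\operatorname{bias}(F)$. We begin with the argument of [9]. For every $x$ and uniform $z$,
$$\mathbb E_z(-1)^{F(x+z)+F(x)}=\beta(-1)^{F(x)}.$$
Sample $N=2^{e+3+4c^2}$ independent directions $z_i$. By Chebyshev's inequality, the sign of the empirical average reveals $F(x)$ except with probability at most $1/(N\beta^2)\le2^{-e-3}$. So we can fix the directions to obtain a function $\tilde F$ of the $N$ derivatives $F(x+z_i)+F(x)$ that differs from $F$ on at most a $2^{-e-3}$ fraction of inputs. These derivatives have degree at most $e-1$.

Let $y=(y_1,\dots,y_{e+1})$ be a tuple of points in the domain of $F$, and put
$$\Phi(x,y)=\sum_{0\ne\omega\in\mathbb F_2^{e+1}}\tilde F\Big(x+\sum_j\omega_jy_j\Big).$$
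The same sum with $F$ in place of $\tilde F$ equals $F(x)$, since $\deg F\le e$. For fixed $x$ and uniform $y$, each argument in the sum is uniform. A union bound gives
$$\mathbb P_y[\Phi(x,y)=F(x)]\ge3/4\quad\text{for every }x. \tag{8}$$

The function $\Phi$ is determined by at most $2^{e+1}N\le2^{5c^2}\le A_e^{(3)}(c)$ polynomials in $(x,y)$ of degree at most $e-1$. Apply (b) to them, with initial counter $A_e^{(3)}(c)$. We obtain $\Phi=\Psi(u(x),v(x,y))$ for a $c'$-regular system of degree at most $e-1$, where $c\le c'\le A_e^{(5)}(c)$.

Let $\Gamma(a)$ be a most likely value of $\Psi(a,V)$ for uniform $V$. By (8), $F(x)=\Gamma(u(x))$ whenever $\tau(x)<1/4$. By (7) and Markov's inequality, the fraction of other $x$ is at most
$$2^{c'+2-2c'^2}<2^{-c'^2}.$$
On the other hand, $F+\Gamma(u)$ has degree at most $\max(e,c'(e-1))\le c'^2$. By the minimum distance of Reed–Muller codes, a nonzero polynomial of that degree has weight at least $2^{-c'^2}$. Hence $F=\Gamma(u)$ everywhere, which proves (a). $\square$

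**Theorem 3.** *If $p$ is $\kappa$-separated and $d\ge\kappa$, then*
$$\delta_d(p)^6\ge\frac4{A(d+4)}.$$

*Proof:* Let $F(y)$ have degree at most $d$, and put $C=A_{d+1}^{(2)}(d+2)$. Apply Lemma 3(b) to $F$, with $x$ empty and $c=d+2$. Then $F$ is determined by a $c'$-regular system with $\kappa+2\le c'\le C$. The entries of $u$ are constants.

If $v$ were exactly uniform, $\operatorname{wt}(F)$ would be a multiple of $2^{-c'}$. By (7), it is therefore within $\frac12 2^{c'/2-c'^2}\le\frac122^{-\kappa c'}$ of such a multiple. Now (1) gives
$$|\operatorname{wt}(F)-p|\ge2^{-\kappa c'-1}\ge2^{-C^2}.$$

It remains to simplify this bound. Since $C\ge5$, we have $6C^2+2\le A_3(C-1)$. Also $d+2\le A(d+2)=A_{d+1}^{(3)}(1)$. Thus
$$\frac4{\delta_d(p)^6}\le2^{6C^2+2}\le A_3(C)\le A_{d+1}^{(3)}(d+2)\le A_{d+2}(6).$$
Finally, $A_{d+2}(6)\le A_{d+2}(A_{d+3}(3))=A_{d+3}(4)=A(d+4)$. $\square$

The construction also shows that regularization itself needs Ackermann-type bounds, even for one polynomial.

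**Corollary 1.** *For every $d\ge5$ there is a polynomial $F$ of degree at most $d$ with the following property. If $F$ is a function of $c$ Boolean functions whose nonempty sums all have absolute bias at most $8^{-c}$, then $c\ge A(d-2)-2$.*

*Proof:* Take $F$ from Theorem 1 with $p=1/3$ and $m=d-2$. By (5), its weight is within $2^{-c}/4$ of a multiple of $2^{-c}$. Every such multiple is at distance at least $2^{-c}/3$ from $1/3$. Hence $2^{-c}/12\le2^{-A(d-2)}/3$. $\square$

**Note 2.** For $n\ge16$, take $n$ copies of this polynomial on disjoint variables, with $d=\alpha(n)+2$. They sample Bern$(1/3)^n$ within total variation distance $n2^{-n}$. So the constant-degree sampling lower bounds of [10], [11] cannot be extended to degree $\alpha(n)+2$.

### C. Converse

Theorem 3 concerns uniform inputs, whereas the stored string need not be uniform. We handle this by restricting the decoder to a random affine cube whose vertices all have the law of the stored string. The cube is built by an entropy form of the repeated Cauchy–Schwarz argument familiar from uniformity norms [12]. We state the lemma for bit errors, so that it also applies in Section III.

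**Lemma 4.** *Let $0<\Delta<p$ and $r=(p-\Delta)/(1-2\Delta)$. Suppose a code with $k$ stored bits and a decoder of degree at most $d$ satisfies $\frac1n\sum_i\mathbb P[g_i(f(X^n))\ne X_i]\le\Delta$. Then*
$$\frac kn\ge h(p)-h(\Delta)+\frac14\big((1-2\Delta)\,\delta_d(r)\big)^6 .$$

*Proof:* Put $Y=f(X^n)$, $\theta=1-2p$ and $\gamma=1-2\Delta$, so that $\theta=\gamma(1-2r)$. Let
$$\sigma=\frac kn-h(p)+h(\Delta),\qquad M_i(y)=\mathbb E[(-1)^{X_i}\mid Y=y].$$

*Step 1: consequences of small redundancy.* Let $Q_i(\cdot|y)$ be the law of $g_i(y)$ after it is flipped with probability $\Delta$. The distortion constraint gives $\sum_i\mathbb E[-\log Q_i(X_i|Y)]\le nh(\Delta)$. Therefore
$$0\le\sum_i\mathbb E\,D\big(P_{X_i|Y}\,\|\,Q_i(\cdot|Y)\big)\le nh(\Delta)-H(X^n|Y)=\sigma n-(k-H(Y)).$$
It follows that $0\le k-H(Y)\le\sigma n$. By Pinsker's inequality, it also follows that
$$\frac1n\sum_i\mathbb E\big(M_i(Y)-\gamma(-1)^{g_i(Y)}\big)^2\le2\sigma. \tag{9}$$

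*Step 2: an affine cube.* Let $S$ have the law of $Y$. We construct directions $V_1,V_2,\dots$ as follows. Given $V^j=(V_1,\dots,V_j)$, let $S'$ be a conditionally independent copy of $S$, and put $V_{j+1}=S+S'$. After $m$ steps, define
$$Y_\omega=S+\sum_{j=1}^m\omega_jV_j,\qquad\omega\in\mathbb F_2^m.$$
At each step, both halves of the new cube have the law of the previous cube. Hence every $Y_\omega$ has the law of $Y$. Moreover,
$$H(S,V^{j+1})=2H(S,V^j)-H(V^j)\ge2H(S,V^j)-jk.$$
The deficiency $(j+1)k-H(S,V^j)$ thus at most doubles at each step, and so
$$H(S,V^m)\ge(m+1)k-2^m\sigma n.$$
For $\omega\ne\omega'$, the pair $(Y_\omega,Y_{\omega'})$ is the image of $(S,V^m)$ under a linear map onto $\mathbb F_2^{2k}$. Its entropy is therefore at least $2k-2^m\sigma n$, which gives $I(Y_\omega;Y_{\omega'})\le2^m\sigma n$.

*Step 3: averaging over the cube.* Given such a pair, draw $Z^n$ and $Z'^n$ independently from the conditional laws of the source given $Y=Y_\omega$ and $Y=Y_{\omega'}$. Each is marginally i.i.d. Bern$(p)$, so
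$$\sum_iI(Z_i;Z_i')\le I(Z^n;Z'^n)\le2^m\sigma n.$$
The covariance of $M_i(Y_\omega)$ and $M_i(Y_{\omega'})$ equals that of $(-1)^{Z_i}$ and $(-1)^{Z_i'}$. By Pinsker's inequality, it is at most $\sqrt{2I(Z_i;Z_i')}$. Put $\bar M_i=2^{-m}\sum_\omega M_i(Y_\omega)$, which has mean $\theta$. Expanding its variance and using concavity of the square root, we get
$$\frac1n\sum_i\mathbb E(\bar M_i-\theta)^2\le2^{-m}+\sqrt{2^{m+1}\sigma}. \tag{10}$$

*Step 4: using the degree.* For every outcome of the cube, $\omega\mapsto g_i(Y_\omega)$ has degree at most $d$. Its bias $b_i$ therefore satisfies
$$|\gamma b_i-\theta|\ge2\xi,\qquad\text{where }\xi=\gamma\,\delta_d(r)\le1/2.$$
By (9) and Jensen's inequality, $\frac1n\sum_i\mathbb E(\bar M_i-\gamma b_i)^2\le2\sigma$. Combining this with (10) by the triangle inequality gives
$$2\xi\le\sqrt{2\sigma}+\Big(2^{-m}+\sqrt{2^{m+1}\sigma}\Big)^{1/2}.$$
If $\xi=0$, the lemma only asserts $\sigma\ge0$, which was shown in Step 1. Otherwise choose $m$ with $\xi^2/2<2^{-m}\le\xi^2$. If $\sigma\le\xi^6/4$, the right side is at most $\xi^3/\sqrt2+\sqrt2\,\xi<2\xi$, a contradiction. $\square$

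**Theorem 4.** *For every $p$ and $d$ we have $\rho_d(p)\ge\delta_d(p)^6/4$. If $p$ is $\kappa$-separated and $d\ge\kappa$, then*
$$\rho_d(p)\ge\frac1{A(d+4)}.$$

*Proof:* A code with block error at most $\epsilon<p$ satisfies the hypothesis of Lemma 4 with $\Delta=\epsilon$. Let $\epsilon\to0$ and use that $\delta_d$ is $1$-Lipschitz. The second claim follows from Theorem 3. $\square$

**Corollary 2.** *If $p$ is $\kappa$-separated, then for all sufficiently small $\eta>0$,*
$$\alpha(1/\eta)-4\le d^*(p,\eta)\le\alpha(1/\eta)+\lfloor\log(1/p)\rfloor+1.$$
*The upper bound holds for every $p$.*

*Proof:* For the upper bound, apply Theorem 2 with $m=\alpha(1/\eta)\ge3$, and note that $2^{-A(m)}<\eta$.

For the lower bound, put $d=\max(d^*(p,\eta),\kappa)$. Then $\rho_d(p)\le\eta$, so Theorem 4 gives $\alpha(1/\eta)\le d+4$. Once $\alpha(1/\eta)>\kappa+4$, this forces $d=d^*(p,\eta)$. $\square$

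### D. Constant Number of Queries

The decoder of Theorem 2 may read every stored bit. We make it local by coding short blocks and storing corrections for the rare failures, in the spirit of [2]. The corrections are stored linearly, so they do not raise a degree that is already at least two.

**Proposition 1.** *Let $d\ge2$ and $R>R_d^*(p)$. There is a constant $t$ such that rate $R$ is achievable with vanishing block error by decoders of degree at most $d$ in which each output depends on at most $t$ stored bits.*

*Proof:* Fix $\lambda>0$ with $R_d^*(p)+3\lambda<R$. We first recall a standard fact about sparse parity-check matrices [13]. There is $\mu>0$ such that, for every $N$ and $M=\lceil\lambda N\rceil$, there are vectors $a_1,\dots,a_N\in\mathbb F_2^M$ of Hamming weight at most three, any $\lfloor\mu N\rfloor$ of which are linearly independent.

To see this, let each $a_j$ be a sum of three independent uniform unit vectors. If $s$ of the $a_j$ sum to zero, their $3s$ unit vectors can be matched in equal pairs. The probability that this happens for some set of size $s$ is at most
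$$\Big(\frac{eN}s\Big)^s\Big(\frac{3s}M\Big)^{3s/2}\le\Big(e\,(3/\lambda)^{3/2}\sqrt{s/N}\Big)^s.$$
For small $\mu$ and $s\le\mu N$, this is at most $3^{-s}$. These bounds sum to less than one, so suitable vectors exist.

Now fix a $(b,k_0,d,\mu/2)$-code $(f,g)$ with $1/b\le\lambda$ and $k_0/b\le R_d^*(p)+\lambda$. Split the source into $N=\lfloor n/b\rfloor$ blocks, and store the leftover bits directly. For block $j$, store its encoding $y_j$ and a flag $\phi_j$ that equals one exactly when $g$ fails on that block.

With probability tending to one, at most $\mu N$ blocks are flagged. In that case, for each position $i\le b$, we can store a vector $z_i\in\mathbb F_2^M$ such that
$$\langle a_j,z_i\rangle=X_{j,i}+g_i(y_j)\quad\text{for every flagged }j.$$
The decoder outputs
$$\hat X_{j,i}=g_i(y_j)+\phi_j\langle a_j,z_i\rangle .$$
It then recovers every bit. It has degree at most $d$, and each output reads at most $k_0+4$ stored bits. The rate is at most $R_d^*(p)+3\lambda+o(1)$. $\square$

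## III. Lossy Source Coding with a Polynomial Decoder

Fix a Hamming distortion level $0<\Delta<p$. The rate-distortion function is $h(p)-h(\Delta)$, and the optimal reproduction distribution is Bern$(r)$ with $r=(p-\Delta)/(1-2\Delta)\in(0,1/2]$.

**Definition 2.** Let $k_\Delta^*(n,d)$ be the least $k$ for which an arbitrary encoder and a decoder of degree at most $d$ satisfy $\frac1n\sum_i\mathbb P[\hat X_i\ne X_i]\le\Delta$. Define
$$\rho_d(p,\Delta)=\limsup_{n\to\infty}\frac{k_\Delta^*(n,d)}n-\big(h(p)-h(\Delta)\big).$$

**Theorem 5.** *For $m\ge3$ and $d=m+\lfloor\log(1/r)\rfloor+1$,*
$$\rho_d(p,\Delta)\le2^{-A(m)}.$$
*If $r$ is $\kappa$-separated, then for every $d\ge\kappa$,*
$$\rho_d(p,\Delta)\ge\frac{(1-2\Delta)^6}{A(d+4)}.$$
*For such $r$, the least degree with $\rho_d(p,\Delta)\le\eta$ is $\alpha(1/\eta)+O_{p,\Delta}(1)$.*

*Proof:* The lower bound follows from Lemma 4 and Theorem 3.

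For the upper bound, fix $w\in W_d\cap(0,1)$ and $0<\Delta'<\Delta$. Put $r'=(p-\Delta')/(1-2\Delta')$. Let $Z$ be Bern$(r')$, and obtain $X$ by flipping $Z$ with probability $\Delta'$. Then $X$ is Bern$(p)$.

For each word $x$ whose Hamming weight is within $n^{2/3}$ of $pn$, choose a joint type compatible with $x$ and within $o(1)$ of the law of $(X,Z)$. Let $T(x)$ be the set of words having that joint type with $x$. It has $2^{nH(Z|X)+o(n)}$ elements. Each is at distance $\Delta'n+o(n)$ from $x$ and has $P_w^n$-probability $2^{-n(h(r')+D(r'\|w))+o(n)}$. Hence, uniformly in these $x$,
$$P_w^n(T(x))=2^{-n(h(p)-h(\Delta')+D(r'\|w))+o(n)}.$$
By (3), at any rate above $h(p)-h(\Delta')+D(r'\|w)$, some decoder of degree at most $d$ achieves expected distortion at most $\Delta'+o(1)$. Letting $\Delta'\uparrow\Delta$ gives $\rho_d(p,\Delta)\le D(r\|w)$. Now apply Theorem 1 and (4) with $r$ in place of $p$.

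The last claim follows as in Corollary 2. By Note 1, multiplying the argument of $\alpha$ by a constant changes its value by a bounded amount. $\square$

**Note 3.** The concatenation argument of [1, Sec. III-B] preserves degree. Thus every rate above $h(p)-h(\Delta)+\rho_d(p,\Delta)$ is achievable with degree $d$ and a number of queries independent of $n$.

## IV. Conclusion and Future Work

We studied how far the linear-decoder converse of [1] extends to higher degree.

- **Almost lossless coding.** For every $p$, degree $\alpha(1/\eta)+O_p(1)$ suffices for redundancy $\eta$, with a number of queries independent of $n$. For every $p$ satisfying (1), this degree is necessary up to an additive constant, even with unlimited queries.
- **Lossy coding.** The same holds under Hamming distortion $0<\Delta<p$, with (1) imposed on $(p-\Delta)/(1-2\Delta)$ and constants that also depend on $\Delta$.

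These results concern degree alone. The polynomials of Theorem 1 can have an enormous number of variables, and our encoders use exhaustive search. We have not determined the exact value of $R_d^*(p)$ for non-dyadic $p$, even for $d=2$. It is also open whether the term $\log(1/p)$ in Corollary 2 is needed as $\eta\to0$.
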